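# When Variance Reduction Destabilizes Distributionally Robust Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced Q-learning needs one sample per state-action pair in each inner step. Its distributionally robust version, due to Wang, Si, Blanchet and Zhou, draws a batch of $\tilde O(H^2p^{-3})$ samples instead, and is analyzed for Kullback-Leibler radii $\delta<p/24$. Here $H$ is the effective horizon and $p$ is the minimum support probability. We determine how far both requirements can be relaxed. For long horizons, the inner batch size at which the epochs become stable is $\tilde\Theta(\delta H/p)$ when $\delta$ is at most a fixed fraction of $\delta_c=-\log(1-p)$. It jumps to $\tilde\Theta((\delta H)^4/p)$ at $\delta_c$. Smaller batches cannot be compensated by longer epochs or more accurate recentering. Our main example is a Markov decision process on which the bias of the recentered operator drives a self-sustaining oscillation. Consequently, the published guarantee extends to every fixed fraction of $\delta_c$ and is false at $\delta_c$.

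## 1 Introduction

Distributionally robust reinforcement learning (DR-RL) trains a policy on a simulator and evaluates it against the worst transition law in a ball around the simulator. The robust Bellman operator is nonlinear in the simulator's law, so its empirical version is biased. Model-free methods commonly control this bias by drawing a batch of samples for each update.

Wang, Si, Blanchet and Zhou [1] combined such batches with the variance reduction of Wainwright [2]. Let $H=(1-\gamma)^{-1}$, let $p$ be the smallest positive transition probability, and let $\delta$ be the Kullback-Leibler (KL) radius. For $\delta<p/24$, their algorithm estimates the optimal robust $q$-function to accuracy $\epsilon\le1$ from $\tilde O(|\mathbf S||\mathbf A|H^4p^{-3}\epsilon^{-2})$ samples. Each inner step uses a batch of size $\tilde O(H^2p^{-3})$.

### 1.1 Our Motivation

Both the large batch and the bound on $\delta$ could be artifacts of the proof. The algorithm applies the batch operator only through a difference $\mathbf T(q)-\mathbf T(\hat q)$, whose bias vanishes at $q=\hat q$. Its fixed point is therefore correct for every batch size, including one. The authors of [1] also describe the constant $1/24$ as a convenience, and their experiments suggest that the algorithm may work for larger radii. This raises the question:

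*How small can the inner batch be, and how strong can the adversary be, before variance reduction stops working?*

### 1.2 Our Contributions

The answer depends on the adversary's total budget $\Gamma=\delta H$ and on the radius
$$\delta_c=-\log(1-p)$$
at which the adversary can first delete a transition.

| Radius | Inner batch size | Status | Origin |
|---|---|---|---|
| $\delta=0$ | $1$ | sufficient | [2] |
| $\delta<p/24$ | $\tilde O(H^2p^{-3})$ | sufficient | [1] |
| $\delta\le\min\{c/H,2p\}$ | $1$ | sufficient | Theorem 1 |
| $\delta\le(1-\theta)\delta_c$, long horizon | $\tilde\Theta(\Gamma/p)$ | necessary and sufficient | Theorem 1 |
| $\delta_c\le\delta\le2p$, long horizon | $\tilde\Theta(\Gamma^4/p)$ | necessary and sufficient | Theorem 1 |

*Table 1: Batch sizes for which the epochs are stable. Here $\theta\in(0,1)$ is fixed.*

Theorem 1 concerns the limit of infinitely long epochs with exact recentering, so its lower bound is not caused by noise. Theorem 2 proves failure for the stochastic algorithm itself, started at zero. In particular, with the parameters of [1] and $\delta=\delta_c$, the error stays above an inverse polylogarithm of $H$ as the epochs continue. Corollary 1 concludes that $\delta_c$ is the exact limit of the guarantee in [1].

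Linearization does not detect the true threshold. Below $\delta_c$, the linearized epochs are already stable at batch size $\tilde O(\sqrt\Gamma/p)$. Between this size and $\Gamma/p$, our example fails through an oscillation of finite amplitude, in which both players change their decisions from epoch to epoch.

Our lower bounds concern this algorithm and are not minimax bounds. They require a large horizon, and we do not optimize constants. We do not treat short epochs or $\chi^2$ balls.

### 1.3 Literature Review

**Robust RL.** Model-based bounds for KL balls were proved by Shi and Chi [3] and Li, Wang and Si [4]. Wang, Deng, Bastian and Zou [5] recently sharpened them and gave minimax lower bounds. Model-free methods include the multilevel estimators of [6] and the one-sample scheme of [7], which solves an approximate robust equation. Laws from which the adversary can just delete an outcome also underlie the $\chi^2$ lower bound of Shi et al. [8]. We know of no earlier lower bound on the inner batch of a variance-reduced robust method.

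**Iteration with an inexact model.** In the noiseless limit, an epoch solves an approximate model whose rewards are corrected using the previous iterate. For ordinary MDPs this is the operator splitting value iteration of Rakhsha et al. [9], which converges when the model error is $O(1/H)$. This is the closest earlier stability result. We show that the tolerable error in the KL setting is of order $1/(\sqrt H+\sqrt\delta H)$.

**Techniques.** Our upper bound adapts the total variance argument of Azar, Munos and Kappen [10]. Our inner-loop estimate refines the pathwise bound of Wainwright [11]. The main example uses stopping games in the sense of Dynkin [12], and majority voting in the manner of von Neumann [13].

## 2 Distributionally Robust Reinforcement Learning

### 2.1 The KL-Constrained Bellman Operator

Consider an MDP with finite spaces $\mathbf S,\mathbf A$, transition laws $p_{s,a}$, rewards $r(s,a)\in[0,1]$ and discount $\gamma\in[1/2,1)$. We take rewards to be deterministic, since random rewards cancel from the recentered difference. For $p\le1/2$, let $\mathfrak M_p$ be the class of such MDPs, of any size, whose positive transition probabilities are at least $p$.

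Write $\mu[v]=\sum_y\mu(y)v(y)$ and $D_{\rm KL}(\nu\|\mu)=\nu[\log(\nu/\mu)]$. By KL duality [1, Lemma 1],
$$\rho_\mu(v):=\min_{D_{\rm KL}(\nu\|\mu)\le\delta}\nu[v]=\sup_{u>0}\frac{-\log\mu[e^{-uv}]-\delta}{u}.\tag{2.1}$$
With $v(q)(s)=\max_aq(s,a)$, the robust Bellman operator is
$$\mathcal Tq(s,a)=r(s,a)+\gamma\rho_{p_{s,a}}(v(q)).$$
Its fixed point is $q^*$, and $v^*=v(q^*)$. The $n$-sample operator $\mathbf T$ replaces each $p_{s,a}$ by an independent empirical measure of $n$ samples. Both operators are monotone $\gamma$-contractions in $\|\cdot\|_\infty$.

### 2.2 Variance Reduction and the Epoch Map

Algorithm 2 of [1], which we call *the algorithm*, has a batch size $n$, an epoch length $k$ and recentering sizes $m_l$. It starts from $\hat q_0=0$. Epoch $l$ draws an $m_l$-sample operator $\widetilde{\mathbf T}_l$, sets $q_{l,1}=\hat q_{l-1}$, and iterates
$$q_{l,j+1}=(1-\lambda_j)q_{l,j}+\lambda_j\big(\mathbf T_{l,j}q_{l,j}-\mathbf T_{l,j}\hat q_{l-1}+\widetilde{\mathbf T}_l\hat q_{l-1}\big),\qquad\lambda_j=\frac H{H+j}.$$
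The $\mathbf T_{l,j}$ are fresh $n$-sample operators. The epoch returns $\hat q_l=q_{l,k+1}$.

Let $\mu_n$ be the empirical measure of $n$ samples from $\mu$, and put
$$\bar\rho_\mu=E\rho_{\mu_n},\qquad\bar{\mathcal T}=E\mathbf T,\qquad\mathcal B=\mathcal T-\bar{\mathcal T}.$$

**Definition 1.** The *epoch map* $\Phi_n$ sends $\hat q$ to the unique solution of $q=\bar{\mathcal T}q+\mathcal B\hat q$. Its worst-case error after $l$ epochs is
$$\mathcal E_l(n)=\sup_{\mathfrak M_p}\ \sup_{q\in[0,H]^{\mathbf S\times\mathbf A}}\|\Phi_n^l(q)-q^*\|_\infty.$$

For fixed $l$, the output $\hat q_l$ tends to $\Phi_n^l(0)$ in probability as $k,m_1,\dots,m_l\to\infty$; see Lemmas 4 and 6. For every $n$, the only fixed point of $\Phi_n$ is $q^*$.

## 3 The Stability of Variance Reduction

Throughout, $c,C$ are positive absolute constants, and $c_\theta,C_\theta$ depend only on $\theta$.

**Assumption 1 (Adversarial Power).** One of the following holds.

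- **(L)** The adversary is limited: $0<\delta\le(1-\theta)\delta_c$. We then set $\alpha=1$.
- **(D)** The adversary can delete a transition: $\delta_c\le\delta\le2p$. We then set $\alpha=4$.

In both cases $\delta\le2p$. Define
$$n^*=\Gamma^\alpha/p,\qquad N=\lceil8\delta^{-1}\log H\rceil.$$
The next assumption is used only for lower bounds.

**Assumption 2 (Long Horizon).** We have $p\le1/8$, $\delta\le1/128$ and $H\ge\delta^{-C_0}$, where $C_0$ is a sufficiently large absolute constant.

### 3.1 The Critical Batch Size

Let $\eta_n(p)$ be the smallest number such that
$$|(\rho_\mu-\bar\rho_\mu)(v)-(\rho_\mu-\bar\rho_\mu)(v')|\le\eta_n(p)\,{\rm sd}_\mu(v-v')\tag{3.1}$$
for all $v,v'$ and all $\mu$ whose positive masses are at least $p$. Here ${\rm sd}_\mu$ is the standard deviation under $\mu$.

**Proposition 3.1.** *Under Assumption 1,*
$$\eta_n(p)\le C\sqrt\delta\qquad\text{and}\qquad\eta_n(p)\le C_\theta\sqrt\delta\left(\frac{\log(2/p)}{np}\right)^{1/\alpha}.$$
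*In case (D) both constants are absolute.*

**Proposition 3.2.** *If $\delta\le2p$ and $\eta_n(p)(\sqrt H+\sqrt\delta H)\le c$, then $\mathcal E_l(n)\le H^22^{-l}$ for all $l\ge1$.*

These propositions are proved in Appendices A and B.1. The resulting batch size is optimal up to logarithmic factors.

**Theorem 1.** *Suppose Assumption 1 holds.*

1. *If $\Gamma\le c$, or if $n\ge C_\theta n^*\log(2/p)$, then $\mathcal E_l(n)\le H^22^{-l}$ for all $l\ge1$.*
2. *If Assumption 2 holds and $1\le n\le c\,n^*(\log H)^{-\alpha/2}$, then $\mathcal E_l(n)\ge N^{-5}$ for all $l\ge1$.*

*Proof.* Since $\sqrt\delta(\sqrt H+\sqrt\delta H)=\sqrt\Gamma+\Gamma$, part 1 follows from Propositions 3.1 and 3.2. Part 2 is proved in Section 4.2 for $n<H^{1/3}$, and in Section 4.4 for $n\ge H^{1/3}$. ∎

*Remark (linearization).* In case (L), suppose that optimal actions are unique and that $\mathcal T,\bar{\mathcal T}$ have Jacobians $\gamma Q,\gamma\bar Q$ at $q^*$. An eigenvector of the linearized epoch map with eigenvalue $\lambda\ne0$ satisfies $e=\gamma(\bar Q+(Q-\bar Q)/\lambda)e$. In a row where $|e|$ is largest, Cauchy-Schwarz gives
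$$1\le\gamma\Big(1+|\lambda|^{-2}\sum(Q-\bar Q)^2/\bar Q\Big)^{1/2}.$$
By (A.3), the sum is at most $C_\theta\eta_n(p)^2$, so $|\lambda|\le C_\theta\eta_n(p)\sqrt H$. The linearization is therefore stable once $n\ge C_\theta\sqrt\Gamma\log(2/p)/p$.

### 3.2 Failure of the Algorithm

The next result includes the sampling noise and the prescribed initialization. It is proved in Appendix C.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let*
$$H^{1/3}\le n\le c\,n^*(\log H)^{-\alpha/2},\qquad k\ge H^{5/4}n^{1/\alpha},\qquad m_l=\lceil m4^l\rceil,\quad H\le m\le H^4.$$
*Put $g=N^{-12}H/\sqrt{H^2+n+m}$. There is an MDP in $\mathfrak M_p$, with two actions and $O(H)$ states, on which the algorithm satisfies*
$$\|\hat q_l-q^*\|_\infty\ge g\qquad\text{for all }\ \log_2(H/g)\le l\le H$$
*with probability at least $0.99$.*

For target accuracy $\epsilon$, [1] runs $\lceil\log_2(H/\epsilon)\rceil$ epochs. Fix $p$, the confidence level and their leading constant $c_{\rm vr}$. If the MDP has size polynomial in $H$ and at least $H$ states, and $e^{-\sqrt H}\le\epsilon\le1$, their parameters satisfy
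$$n\asymp H^2\log^4H,\qquad k\asymp H^2\log^2H,\qquad m\asymp H^2\log^2H.\tag{3.2}$$
Their Theorem 2 states that, for $\delta<p/24$, the output is $\epsilon$-accurate at the chosen confidence level.

**Corollary 1.** *Let $p$ be the minimum support probability.*

1. *Theorem 2 of [1] remains true for $\delta\le(1-\theta)\delta_c$, with $c_{\rm vr}$ depending on $\theta$.*
2. *Fix $p,\delta$ with $\delta_c\le\delta\le1/128$, and fix any $c_{\rm vr}$ and confidence level. For all large $H$ and all $\epsilon\in[e^{-\sqrt H},(\log H)^{-15}]$, there is an MDP on which the algorithm, with the parameters of [1], has output error greater than $\epsilon$ with probability at least $0.99$.*

*Proof.* The proof of Theorem 2 in [1] uses $\delta<p/24$ only through their Propositions A.4 and A.5. These bound the mean, standard deviation and tails of $\mathbf Tq-\mathbf Tq^*-\mathcal Tq+\mathcal Tq^*$ at the scale $\|q-q^*\|_\infty p^{-3/2}n^{-1/2}$, with the usual square-root logarithm. By (A.4), each entry of this difference is at most $C_\theta\|q-q^*\|_\infty\|\mu_n-\mu\|_\infty/p$ in absolute value, where $\mu=p_{s,a}$. Hoeffding's inequality then gives both propositions up to a factor $C_\theta$. This proves part 1.

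For part 2, compute the parameters (3.2) for two actions and $\lceil H^2\rceil$ states. Apply Theorem 2 with $1-e^{-\delta}$ in place of $p$. Its hypotheses hold for large $H$, and $g\asymp(\log H)^{-14}>\epsilon$. Pad the MDP to the required size with a disconnected component that contains a transition of probability $p$. ∎

### 3.3 Overview of the Analysis

The exponent $\alpha$ reflects the regularity of the worst-case measure. In case (L), this measure is analytic in the nominal law, so its empirical version has bias of order $n^{-1}$. In case (D), deleting one outcome may cost exactly the whole budget. If the batch underrepresents that outcome, a budget of order $n^{-1/2}$ is left over. This leftover moves mass of order $n^{-1/4}$ between the other outcomes.

To exploit the bias, a chain must return many times to states whose successors have very different errors. Under fixed strategies these requirements conflict, because successors that return to the same place have similar errors. We meet them in different epochs.

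Our example consists of loops that either player may leave. When both leave, a gap opens between two states of the loop. In the next epoch neither player leaves at first, and the bias created by the old gap accumulates on every round. The resulting error makes both players leave the next loop. Three pairs of loops pass this pulse around indefinitely.

## 4 Hard MDPs for the Variance-Reduced Q-Learning

Assumptions 1 and 2 hold in this section. We first fix a large absolute constant $A$, then the constant $c$ in the upper limit on $n$, and finally $C_0$. Constants in $O(\cdot)$ do not depend on $A$. By the choice of $C_0$, we may assume that $N$ exceeds any fixed constant and that $N\le H^{1/1000}$.

We use rewards in $[-1/2,1/2]$. Adding $1/2$ to every reward shifts $q^*$ and all iterates by $H/2$. Starting points now lie in $[-H/2,H/2]$, and the algorithm starts from $-H/2$.

### 4.1 Two Transition Laws

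Let ${\rm kl}$ be the binary KL divergence. Then $\varphi(x)=\min\{y:{\rm kl}(y,x)\le\delta\}$ is the least mass the adversary can leave on an outcome of mass $x$. Put $x_*=\max\{p,16\delta\}$, so that $x_*\le1/8$ and $x_*\le32p$. The following lemmas are proved in Appendix D.

**Lemma 1.** *The function $\varphi$ is convex, and $\varphi'\in[0.6,1.7]$ on $[0.4,0.6]$. Let $n\hat x\sim{\rm Bin}(n,x_*)$, $\kappa=\varphi(x_*)$ and $\bar\kappa=E\varphi(\hat x)$. Then $x_*/e\le\kappa\le\bar\kappa\le x_*$ and*
$$\bar\kappa-\kappa\ge c\sqrt{\delta x_*}\,\min\{1,(nx_*)^{-1}\}.$$

The *two-outcome law* gives mass $1-x_*$ to "stay" and $x_*$ to "up". At values $(z,z+t)$ with $t\ge0$, we have $\rho_\mu=z+\kappa t$ and $\bar\rho_\mu=z+\bar\kappa t$ exactly.

The *three-outcome law* gives mass $e^{-\delta}/2$ to each of "stay" and "up", and mass $1-e^{-\delta}$ to "spike". In case (D) all three masses are at least $p$.

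**Lemma 2.** *Let $\mu$ be the three-outcome law, let $H^{1/3}\le n\le H^4$, and put $\kappa=1/2$. There are numbers $\bar\kappa,\xi$ with $\kappa-\bar\kappa\asymp(\delta/n)^{1/4}$ and $0\le\xi\le C(\delta/n)^{1/2}$ such that, at values $(z,z+t,z+d)$ with $0<t\le d/2$,*
$$\rho_\mu=z+\kappa t+O(R),\qquad\bar\rho_\mu=z+\bar\kappa t+\xi d+O(R),\qquad R=\frac{t^2}d\log\frac{ed}t+\frac t{H^2}.$$

### 4.2 Small Batches

Let $n<H^{1/3}$. Take one action and main states $j\in\mathbb Z_J$, each with the two-outcome law. The outcome "up" leads through a state of reward $1/2$ to $j+j_1$. The outcome "stay" leads through a state of reward $0$ to $j-j_2$. Main states have reward $0$.

By symmetry, $v^*$ is constant on the main states. Hence $\mathcal T$ and $\bar{\mathcal T}$ are affine within distance $1/4$ of $q^*$.

Let $e(j)=\exp(2\pi\mathrm ij/J)$ on main states. On an intermediate state, let $e$ be $\gamma$ times its value at the successor. With $\phi_i=2\pi j_i/J$, this is an eigenvector of the affine epoch map, with eigenvalue
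$$\lambda=\frac{\gamma^2(\kappa-\bar\kappa)(e^{\mathrm i\phi_1}-e^{-\mathrm i\phi_2})}{1-\gamma^2\big(\bar\kappa e^{\mathrm i\phi_1}+(1-\bar\kappa)e^{-\mathrm i\phi_2}\big)}.$$
Take $\phi_1=(1-\bar\kappa)\phi$ and $\phi_2=\bar\kappa\phi$, where $\phi=(x_*H)^{-1/2}$. The first-order terms in the denominator cancel, so its modulus is at most $2/H+\bar\kappa\phi^2\le3/H$. Lemma 1 gives
$$|\lambda|\ge c\sqrt\Gamma\min\{1,(nx_*)^{-1}\}>1.$$
This persists when the angles are approximated by multiples of $2\pi/J$.

Given $l$, start from $q^*+\frac18{\rm Re}(\lambda^{-l}e)$. The affine orbit stays within $1/8$ of $q^*$ for $l$ epochs, so it is the orbit of $\Phi_n$. Its error at epoch $l$ is $1/8$. This proves Theorem 1(2) for $n<H^{1/3}$.

### 4.3 Gates

From now on, $H^{1/3}\le n\le c\,n^*(\log H)^{-\alpha/2}$. The *amplifying law* is the two-outcome law in case (L) and the three-outcome law in case (D). Put $\eta=|\kappa-\bar\kappa|/\sqrt{\bar\kappa}$. Lemmas 1 and 2 and Proposition 3.1 give
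$$A\sqrt N/H\le\eta\le H^{-1/13},\qquad\eta\ge c\sqrt\delta\,n^{-1/\alpha}.\tag{4.1}$$
The first inequality is where the upper limit on $n$ is used.

Our only other nondeterministic law is a fair coin. Apply Proposition 3.1 to each law, with its own smallest mass in place of $p$. This shows that $\mathcal B$ is $N\eta$-Lipschitz in $\|\cdot\|_\infty$ on any MDP built from these laws.

Fix a unit $0<g\le N^{-5}$, and set
$$N'=\lceil AN\rceil,\qquad K=2400g,\qquad j_0=\lceil N'\bar\kappa\rceil,\qquad\beta=|\kappa-\bar\kappa|\,N'\,P\big({\rm Bin}(N'-1,\bar\kappa)=j_0-1\big).$$
Let $D=N^4K/\eta$ in case (D), and $D=0$ in case (L). Then $D\le H/4$.

Since $N'\bar\kappa$ is large, Stirling's formula gives $\beta\asymp\eta\sqrt{AN}$. By (4.1), there is an integer $T\le H$ with
$$\tau:=1-\gamma^T\in[\beta/20,\beta/10].$$

A *gate* is a set of states with one entry state, whose value is called the value of the gate. Its *inputs* are the states to which it exits. Unlisted rewards are zero. Where only one action is described, the second action is a copy of it.

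- **Constant $z$.** This is an absorbing state with reward $z/H$.
- **${\rm Max}(X+z,X')$.** This is one state. One action earns $z$ and moves to $X$, and the other moves to $X'$. With the second action omitted, we write $X+z$.
- **${\rm Delay}(X)$.** This is a deterministic path of length $T$ to $X$.
- **${\rm Min}(X,X')$.** The states are $(t,j)$ with $0\le j\le t\le N$, and the entry is $(0,0)$. For $t<N$, a fair coin leads to $(t+1,j)$ or $(t+1,j+1)$. The state $(N,j)$ moves to $X$ if $j>N/2$, and to $X'$ otherwise.
- **${\rm Amp}(X,X')$.** The states are $(t,j)$ with $0\le j\le t\le N'$, and the entry is $(0,0)$. For $t<N'$, the reward is $-\kappa K$ and the amplifying law is used. "Stay" leads to $(t+1,j)$. "Up" leads through a *bonus state* of reward $K$ to $(t+1,j+1)$. "Spike" leads to the constant $D$. The state $(N',j)$ moves to $X$ if $j\ge j_0$, and to $X'$ otherwise.

In a Min gate, the adversary biases a majority vote and so selects the smaller input. An Amp gate averages its inputs and adds $\pm\beta$ times their difference *in the previous epoch*. Lemma 5 makes both statements precise.

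### 4.4 A Ring of Stopping Games

The MDP has three modules, indexed by $i\in\mathbb Z_3$. Each has two loops, marked $+$ and $-$. Each loop has an output $y$, a range $I$, a floor $\mathsf f$ and a ceiling $\mathsf c$:

| Loop | Range $I$ | Floor $\mathsf f$ | Ceiling $\mathsf c$ |
|---|---|---|---|
| $y_i^+$ | $[0,3g]$ | $y_{i-1}^+-2g$ | $y_{i-1}^-+3g$ |
| $y_i^-$ | $[-3g,0]$ | $y_{i-1}^+-3g$ | $y_{i-1}^-+2g$ |

The Amp gate of a loop has the inputs ${\rm Max}(\mathsf f,y)$ and ${\rm Min}(\mathsf c,y)$. The Max gate is the first input if the mark of the loop equals the sign of $\kappa-\bar\kappa$, and the second input otherwise. The loop is closed by
$$y={\rm Max}\big({\rm Min}({\rm Delay}({\rm Amp}),\sup I),\ \inf I\big).$$

There is also a *trigger* state $\mathsf w$. It tosses a fair coin between two constants, chosen so that $v^*(\mathsf w)=-5g$. At both floors of module 0, and at all ceilings of modules 1 and 2, the second action moves to $\mathsf w$ with reward zero.

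Let $q^\circ$ equal $K$ at bonus states, the exact value at the spike and at the trigger's two constants, and zero elsewhere. A *perturbed orbit* is a sequence with
$$q_l=\bar{\mathcal T}q_l+\mathcal Bq_{l-1}+w_l,\tag{4.2}$$
where $w_l$ vanishes at states with deterministic transitions. Put
$$E_l=\|q_l-q^\circ\|_\infty,\qquad W_l=\max_a|q_l(\mathsf w,a)|,\qquad\omega_l=\max_{s\ne\mathsf w,\,a}|w_l(s,a)|.$$

**Proposition 4.1.** *Every perturbed orbit has the following properties.*

1. *$E_l\le7g+2W_l+N^3(\eta E_{l-1}+\omega_l)$.*
2. *Suppose that $E_l\le300g$ for $l_0-2\le l\le l_1$, and $\omega_l\le\eta g/N^3$ for $l_0-1\le l\le l_1$. Suppose that the trigger has value at least $5g$ at epoch $l_0$, and at most $-4g$ for $l_0<l\le l_1$. Then $\|q_l-q^*\|_\infty\ge1.4g$ for $l_0<l\le l_1$.*

The proof is in Appendix B.2.

To finish Theorem 1(2), take $g=N^{-5}$ and give the trigger's two constants equal values. Let $q_0=q^\circ$, and let all $w_l$ vanish except for $w_2(\mathsf w,\cdot)=10g$. The trigger then has value $5g$ at epoch 2 and $-5g$ at every other epoch $l\ge1$. Part 1 gives $E_l\le18g$, so part 2 applies with $l_0=2$. The single orbit $\Phi_n^l(q_2)=q_{l+2}$ therefore stays at distance at least $g$ from $q^*$ for all $l\ge1$.

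# Appendices

## A The Empirical Robust Bellman Operator

Let the positive masses of $\mu$ be at least $p$, and let $\delta\le2p$. All vectors are indexed by the support of $\mu$, which we may assume has at least two points. Put $\|z\|_\mu^2=\sum z^2/\mu$, so that $\|z\|_1\le\|z\|_\mu$. For a probability vector $x$, put $\Delta=\|x/\mu-1\|_\infty$.

Since $\sum(\sqrt\nu-\sqrt{\nu'})^2\le D_{\rm KL}(\nu\|\nu')$, we have
$$\|\nu-\nu'\|_\mu^2\le D_{\rm KL}(\nu\|\nu')\,\max\frac{(\sqrt\nu+\sqrt{\nu'})^2}\mu.\tag{A.1}$$
If $D_{\rm KL}(\nu\|x)\le\delta$, then $\sqrt\nu\le\sqrt x+\s\delta^{0}\sqrt\delta$ entrywise, with the factor before $\sqrt\delta$ equal to one. Hence
$$\nu\le C(1+\Delta)\mu,\qquad\|\nu-x\|_\mu\le C\sqrt{\delta(1+\Delta)}.\tag{A.2}$$

For $0<L\le1$ and $0<t<1$, the inequalities $(1-z)\log(1-z)\ge-z$ and $t\le-\log(1-t)$ give
$${\rm kl}(Lt,t)\ge\big(1-L-L\log(e/L)\big)\log\frac1{1-t}.$$
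By data processing, in case (L) every $\nu$ in the KL ball around $\mu$ therefore satisfies
$$\nu\ge c_\theta\mu.\tag{A.3}$$

Fix $v$ with distinct entries. The minimizer $\nu_x$ in the definition of $\rho_x(v)$ is unique and equals $\nabla\rho_x(v)$. It is a tilt $\nu_x\propto xe^{-uv}$ with $u\in(0,\infty]$, and the constraint is active when $u<\infty$. Bounds on these gradients extend to differences at arbitrary $v,v'$ by integration and continuity. Put
$$\nu=\nu_\mu,\qquad L=\nu/\mu,\qquad R(x)=\nu_x-xL.$$

**Lemma 3.**

1. *$\|R(x)\|_\mu\le C\sqrt\delta(\sqrt\Delta+\Delta)$.*
2. *In case (L), $\|R(x)\|_\mu\le C_\theta\sqrt\delta\,\Delta$. Moreover, there is a linear map $R'$ with $\|R(x)-R'(x-\mu)\|_\mu\le C_\theta\sqrt\delta\,\Delta^2$ for all $x$.*

*Proof.* Write $R=(\nu_x-x)-x(L-1)$. By (A.2), $\|R\|_\mu\le C\sqrt\delta(1+\Delta)$. It therefore suffices to treat $\Delta$ below a fixed constant, and to bound $R'$ in part 2.

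*Part 1.* Let $\Delta\le1/2$, $Z=x[L]$ and $\tilde\nu=xL/Z$. Then $Z\ge1/2$, and Pinsker's inequality gives $|Z-1|\le\Delta\sqrt{2\delta}$. With $f(t)=t\log t-t+1\ge0$,
$$D_{\rm KL}(\tilde\nu\|x)=\frac{x[f(L)]-f(Z)}Z=D_{\rm KL}(\nu\|\mu)+O(\Delta\delta).$$

Both $\tilde\nu$ and $\nu_x$ are tilts of $x$ by $v$. If they differ, call them $\nu',\nu''$, with $\nu'$ more strongly tilted. Since $\nu'[v]\le\nu''[v]$, we have the Pythagorean inequality [14]
$$D_{\rm KL}(\nu'\|\nu'')\le D_{\rm KL}(\nu'\|x)-D_{\rm KL}(\nu''\|x).$$
The first term on the right is at most $\delta+C\Delta\delta$. The tilt of $\nu''$ is finite, so the constraint that defines it is active, and the second term is at least $\delta-C\Delta\delta$.

By (A.1), $\|\nu_x-\tilde\nu\|_\mu\le C\sqrt{\Delta\delta}$. Finally, $\|\tilde\nu-xL\|_\mu\le C|Z-1|$.

*Part 2.* Constants here may depend on $\theta$. By (A.2) and (A.3), the function $\psi=\log L-\delta$ is bounded and $\nu[\psi]=0$. Hence
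$$V:=\nu[\psi^2]\asymp\nu[e^{-\psi}-1+\psi]=e^\delta-1\asymp\delta.$$
For small $b\in\mathbb C$ and small complex $h$ with $\mu[h]=0$, set
$$Z=\nu[(1+h)e^{b\psi}],\qquad F(b,h)=(1+b)\nu[(1+h)\psi e^{b\psi}]-Z\log Z.$$
For real $b,h$, the measure $\nu(1+h)e^{b\psi}/Z$ is a tilt of $x=\mu(1+h)$. Its divergence from $x$ is $\delta+F/Z$, so it equals $\nu_x$ when $F=0$.

Write $\Delta=\|h\|_\infty$. Both $\nu[h]$ and $\nu[h\psi]$ are $O(\Delta\sqrt\delta)$. Since $\nu[he^{-\psi}]=0$, their difference is smaller:
$$\nu[h\psi]-\nu[h]=\nu[h(e^{-\psi}-1+\psi)]=O(\Delta\delta).$$
Expanding the exponentials gives
$$\nu[(1+h)\psi e^{b\psi}]=\nu[h\psi]+bV+O(\delta(\Delta+|b|^2)),$$
$$Z\log Z=\nu[h]+b\nu[h\psi]+O(\delta(\Delta+|b|^2)).$$
Thus $F=bV+O(\delta(\Delta+|b|^2))$.

Choose a small constant $b_0$, and then a smaller constant $\Delta_0$. By Rouché's theorem, for $\Delta<\Delta_0$ there is exactly one zero $b(h)$ with $|b|<b_0$. It is simple, hence holomorphic in $h$, and it is real for real $h$.

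Therefore $R=\nu(1+h)(e^{b(h)\psi}/Z-1)$ extends holomorphically to $\Delta<\Delta_0$. It vanishes at $h=0$, and its norm is $O(\sqrt\delta)$. Let $R'$ be its derivative at $x=\mu$. Cauchy's estimates along complex lines give both claims for $\Delta\le\Delta_0/2$, and give $\|R'(x-\mu)\|_\mu=O(\sqrt\delta\,\Delta)$ for all $x$. ∎

Since $\|xL-\nu\|_1\le\Delta$, the lemma also gives
$$\|\nu_x-\nu_\mu\|_1\le\begin{cases}C_\theta\Delta&\text{in case (L)},\\C(\sqrt\Delta+\Delta)&\text{in case (D)}.\end{cases}\tag{A.4}$$

**Proof of Proposition 3.1.** By joint convexity of $D_{\rm KL}$, the vector $\nabla\bar\rho_\mu=E\nu_{\mu_n}$ lies in the KL ball around $\mu$. Since $E\mu_n=\mu$,
$$\nabla\bar\rho_\mu-\nabla\rho_\mu=ER(\mu_n).$$
This vector sums to zero, so Cauchy-Schwarz gives $\eta_n(p)\le\sup\|ER(\mu_n)\|_\mu$. The first claim follows from (A.2).

Let $\zeta=\log(2/p)/(np)$. If $\zeta>1$, the second claim follows from the first. Otherwise, Bernstein's inequality and a union bound over at most $1/p$ outcomes give $E\Delta^2\le C\zeta$ for $x=\mu_n$. Apply Lemma 3, using $ER'(\mu_n-\mu)=0$ in case (L). ∎

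**Lemma 4.** *If $\Delta\le1/2$, then $|\rho_x(v)-\rho_\mu(v)|\le2\Delta(\max v-\min v)$.*

*Proof.* Let $\mu^u\propto\mu e^{-uv}$ and $h=x/\mu-1$. Differentiation in $u$ gives $\|\mu^u-\mu\|_1\le u(\max v-\min v)$. Also,
$$\frac{x[e^{-uv}]}{\mu[e^{-uv}]}=1+(\mu^u-\mu)[h]\ge\frac12.$$
Take logarithms and use (2.1). ∎

## B Proofs for the Analysis of the Epoch Map

### B.1 Proof of Proposition 3.2

Write $\eta_n=\eta_n(p)$ and $q_l=\Phi_n^l(q_0)$. Put
$$d_l=v(q_l)-v^*,\qquad b_l=\mathcal Bq_{l-1}-\mathcal Bq^*,\qquad{\rm gap}(s,a)=v^*(s)-q^*(s,a).$$
Call a kernel *admissible* if its rows lie in the KL balls. Integrating $\nabla\bar\rho$ gives an admissible $Q_l$ with $q_l-q^*=b_l+\gamma Q_ld_l$. Thus
$$d_l(s)=\max_a\,(b_l-{\rm gap}+\gamma Q_ld_l)(s,a).\tag{B.1}$$

Given an initial state, a stationary policy and an admissible kernel $Q$, write $\langle f\rangle=E\sum_t\gamma^tf(S_t,A_t)$. Our potential is
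$$M_l=\sup\,\langle|b_l|-{\rm gap}\rangle,$$
where the supremum runs over all three choices. Equation (B.1) gives $d_l\le M_l$. Evaluating an optimal policy of the original problem, whose gaps vanish, gives $d_l\ge-M_l$.

Fix the three choices. Write $M=M_l$, $\sigma(s,a)={\rm sd}_{p_{s,a}}(d_l)$ and $u=M-d_l\in[0,2M]$. By (A.2), $|(Q-Q_l)d_l|\le C\sqrt\delta\,\sigma$. Hence (B.1) gives, at every pair $(s,a)$,
$$u\le\gamma Qu+f,\qquad f=M/H+|b_l|+{\rm gap}+C\sqrt\delta\,\sigma.$$
It follows that $u^2\le\gamma(Qu)^2+4Mf$, and so
$$\gamma{\rm Var}_Q(u)\le\gamma Qu^2-u^2+4Mf.$$
The first two terms on the right telescope to a nonpositive number. Therefore $\langle{\rm Var}_Q(u)\rangle\le8M\langle f\rangle$.

The entrywise inequality $p_{s,a}\le2Q+2(\sqrt{p_{s,a}}-\sqrt Q)^2$ gives $\sigma^2\le2{\rm Var}_Q(u)+8\delta M^2$. Put $S=\langle\sigma\rangle$ and $G=\langle{\rm gap}\rangle$, so that $\langle|b_l|\rangle\le M+G$. Then
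$$S^2\le H\langle\sigma^2\rangle\le CH\big(M^2+MG+\sqrt\delta MS+\delta HM^2\big).$$
Solving for $S$ yields
$$S\le C(\sqrt H+\sqrt\delta H)M+C\sqrt{HMG}.$$

By (3.1), $|b_{l+1}|\le\eta_n\sigma$. Maximizing over $G\ge0$, we obtain
$$\langle|b_{l+1}|-{\rm gap}\rangle\le\eta_nS-G\le C\big(\eta_n(\sqrt H+\sqrt\delta H)+\eta_n^2H\big)M\le M/2.$$
Hence $M_{l+1}\le M_l/2$. To conclude, use $M_1\le\eta_nH^2$ and $\|q_l-q^*\|_\infty\le\eta_n\|d_{l-1}\|_\infty+M_l$. ∎

### B.2 Proof of Proposition 4.1

We identify a state with its value under $v(q_l)$. Constant, Max and Delay gates satisfy their Bellman equations exactly.

For the fair coin, symmetry and positive homogeneity give
$$\rho(z,z')=\tfrac12(z+z')-\chi|z-z'|,\qquad\bar\rho(z,z')=\tfrac12(z+z')-\bar\chi|z-z'|.$$
Here ${\rm kl}(1/2-\chi,1/2)=\delta$, so $\sqrt\delta/2\le\chi\le\sqrt{\delta/2}$. By Proposition 3.1 and (4.1), $|\chi-\bar\chi|\le C\sqrt\delta/n\le C\eta$. In particular, $\bar\chi\in[\sqrt\delta/4,1/4]$.

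Consider a Min gate with current inputs $X,X'$. Its *ideal profile* solves the recursion given by $\bar\rho$, with no discount or perturbation. This profile is monotone in $j$. It is therefore the expected terminal value of a walk that steps toward the smaller input with probability $1/2+\bar\chi$. It has two properties:

- At the entry it is within $|X-X'|e^{-2\bar\chi^2N}\le|X-X'|/H$ of $\min(X,X')$, by Hoeffding's inequality.
- Adjacent values at level $t+1$ differ by at most $C|X-X'|/\sqrt{N-t}$, by the bound on the largest binomial probability.

Since $\bar\rho$ is nonexpansive, the actual profile differs from the ideal one by at most the sum, over levels, of the largest error in the recursion.

**Proof of part 1.** Put
$$\varsigma=N\eta E_{l-1}+\omega_l+C(E_l+g)/H+C\eta g/N^3.$$
At a coin state of a Min gate, $\mathcal Tq^\circ=0$. At an amplifying state, $\mathcal Tq^\circ=O(g/H+\eta g/N^3)$ by Section 4.1 and the choice of $D$. At either kind of state, (4.2) therefore bounds $|q_l-q^\circ|$ by its largest value at a successor, plus $\varsigma$.

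Each Min gate computes its minimum within $CN\varsigma$, so every output satisfies $|y|\le3g+CN\varsigma$. Every path reaches an output, a constant or the trigger after at most $N'+2N$ random states and one offset of size at most $3g$. Hence
$$E_l\le6g+W_l+CN'\varsigma.$$
Absorbing the terms $CN'E_l/H$ and $CN'(g/H+\eta g/N^3)$ proves the claim. ∎

For part 2 we need more precise formulas.

**Lemma 5.** *Suppose $E_l,E_{l-1},E_{l-2}\le300g$ and $\omega_l,\omega_{l-1}\le\eta g/N^3$. Let $\pi=P({\rm Bin}(N',\bar\kappa)\ge j_0)$, which lies in $[1/3,2/3]$. Then, at epoch $l$,*
$${\rm Min}(X,X')=\min(X_l,X'_l)+O(\eta\sqrt Ng),$$
$${\rm Amp}(X,X')=\pi X_l+(1-\pi)X'_l+{\rm sgn}(\kappa-\bar\kappa)\,\beta\,(X_{l-1}-X'_{l-1})+O(\eta\sqrt Ng).$$

*Proof.* Let $x_l(t,j)$ be the values in the gate, and put $\nabla x_l(t,j)=x_l(t+1,j+1)-x_l(t+1,j)$.

In a Min gate, the error in the recursion at epoch $l$ is $O(\eta|\nabla x_{l-1}|+g/H+\omega_l)$. The same bound at epoch $l-1$ places $x_{l-1}$ within $O(N\eta g)$ of its ideal profile. Thus
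$$|\nabla x_{l-1}(t,j)|\le Cg/\sqrt{N-t}+CN\eta g.$$
Summing over $t$ and using (4.1) proves the first formula.

In an Amp gate, the value of "up" exceeds that of "stay" by an amount in $[K/2,2K]$ at all three epochs. The formulas of Section 4.1 therefore apply. Substitute them in (4.2). The constant $\xi D$ cancels, and the reward offsets $\kappa K$. Since $\xi\le C\eta^2$, what remains is
$$x_l(t,j)=x_l(t+1,j)+\bar\kappa\nabla x_l(t,j)+(\kappa-\bar\kappa)\nabla x_{l-1}(t,j)+O(g/H+\eta g/N^3).\tag{B.2}$$
The same recursion at epoch $l-1$ places $x_{l-1}$ within $O(N'\eta g)$ of the expected terminal value of a binomial walk with parameter $\bar\kappa$. Hence
$$\nabla x_{l-1}(t,j)=(X_{l-1}-X'_{l-1})\,P\big({\rm Bin}(N'-t-1,\bar\kappa)=j_0-1-j\big)+O(N'\eta g).$$

Now unroll (B.2) from the entry. At level $t$, the index $j$ has law ${\rm Bin}(t,\bar\kappa)$. The last probability therefore averages to $P({\rm Bin}(N'-1,\bar\kappa)=j_0-1)$ at every level. This gives the term with $\beta$. The errors add up to
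$$O\big((N'\eta)^2g+N'g/H+N'\eta g/N^3\big)=O(\eta\sqrt Ng).\qquad∎$$

**Proof of part 2.** Measure values in units of $g$, and put $\varepsilon=10^{-3}$.

*Step 1: one loop.* Define the *charge* of a loop by
$$G=\max(\mathsf f,y)-\min(\mathsf c,y)=(\mathsf f-y)_++(y-\mathsf c)_+.$$
Let $z=\pm(1-\tau)(\beta/\tau)G_{l-1}$, where the sign is the mark of the loop. Then $9G_{l-1}\le|z|\le20G_{l-1}$.

At epoch $l-1$, the inputs of the Amp gate differ by $G_{l-1}+O(N\eta)$. Since $\tau\asymp\eta\sqrt{AN}$ and $A$ is large, Lemma 5 shows that $y$ is within $\tau\varepsilon$ of the projection onto $I$ of
$$y+\pi_1(\mathsf f-y)_+-\pi_2(y-\mathsf c)_++\tau(z-y),$$
for some $\pi_1,\pi_2\ge1/4$.

Suppose that $y>\inf I+\varepsilon$ and $y\ge\mathsf f$. Then $\pi_2(y-\mathsf c)_+\le\tau(z-y+\varepsilon)$. Since $z,y=O(1)$ and $\tau$ is small, this gives $y\le\min(\mathsf c,z)+\varepsilon$. Together with the symmetric argument, we obtain
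$$\min\{\sup I,\ \mathsf c,\ \max(\mathsf f,z)\}-\varepsilon\ \le\ y\ \le\ \max\{\inf I,\ \mathsf f,\ \min(\mathsf c,z)\}+\varepsilon.\tag{B.3}$$

We always have $G\ge\mathsf f-\mathsf c$. Conversely, (B.3) gives $G\le2\varepsilon$ whenever
$$\mathsf f\le\mathsf c,\qquad\mathsf f\le\sup I+\varepsilon,\qquad\mathsf c\ge\inf I-\varepsilon.$$
By the table in Section 4.4, the last two conditions always hold, except when the trigger raises a floor.

Say that *the pulse is at module $i$* if both loops of that module have $G\ge1/2$ and the other four loops have $G\le2\varepsilon$.

*Step 2: the trigger creates the pulse.* At epoch $l_0$, module 0 has $\mathsf f\ge5-\varepsilon$ and $\mathsf c\le3+\varepsilon$. The other modules have $\mathsf c\ge5-\varepsilon>\mathsf f$. So the pulse is at module 0.

*Step 3: the pulse advances.* Let $l>l_0$, and suppose the pulse was at module $i$ at epoch $l-1$. The actions leading to the trigger are now suboptimal, so floors and ceilings agree with the table within $\varepsilon$.

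In a module $j\ne i$ we have $|z|\le0.04$. By (B.3),
$$y_j^+\le\max(y_{j-1}^+-2,\ 0.04)+2\varepsilon,\qquad y_j^-\ge\min(y_{j-1}^-+2,\ -0.04)-2\varepsilon.$$
Starting from $|y_i^\pm|\le3+\varepsilon$, we get $|y_{i+1}^\pm|\le1.01$ and then $|y_{i+2}^\pm|\le0.05$.

Module $i$ has $|z|\ge4.5$, and its predecessor is module $i+2$. Hence (B.3) gives $y_i^+\ge2.9$ and $y_i^-\le-2.9$.

In both loops of any module $j$, the difference $\mathsf f-\mathsf c$ is within $2\varepsilon$ of $y_{j-1}^+-y_{j-1}^--5$. It exceeds $1/2$ for $j=i+1$ and is negative for the other two modules. So the pulse is now at module $i+1$.

*Step 4: distance from $q^*$.* The outer Max gates give $v^*(y)\ge\inf I$. Since $v^*(\mathsf w)=-5$, the actions leading to the trigger are suboptimal under $q^*$. Without those actions, the MDP is invariant under rotation of the modules. By uniqueness, $v^*(y_i^+)$ does not depend on $i$.

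Step 3 gives $y_i^+-y_{i+2}^+\ge2.85$ for some $i$ at every epoch $l_0<l\le l_1$. One of these two values has error at least $1.4$. ∎

## C Proofs for the Analysis of the Algorithm

### C.1 The Inner Loop

The *target* of epoch $l$ is the solution $q_l$ of
$$q_l=\bar{\mathcal T}q_l-\bar{\mathcal T}\hat q_{l-1}+\widetilde{\mathbf T}_l\hat q_{l-1}.$$
Call a state *random* if it has a nondeterministic transition. Let $\psi(s)$ be the supremum of $\sum_t\gamma^t\mathbf 1\{s_t\text{ is random}\}$ over all possible paths from $s$, and put $\Psi=1+\max\psi$. Let $\sigma^2$ bound $E\sup_v\|\nu_{\mu_n}-\nu_\mu\|_1^2$ for every transition law $\mu$.

**Lemma 6.** *Let $\varepsilon\in(0,1)$ and $\Lambda=\log(2|\mathbf S||\mathbf A|(H+k)/\varepsilon)$. Conditionally on $\hat q_{l-1}$ and $\widetilde{\mathbf T}_l$, with probability at least $1-\varepsilon$,*
$$\|\hat q_l-q_l\|_\infty\le C\Psi\Lambda^2\big(\sigma\sqrt{\lambda_k}+\lambda_k\big)\|\hat q_{l-1}-q_l\|_\infty.$$

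*Proof.* Put $b=\|\hat q_{l-1}-q_l\|_\infty$ and $e_j=q_{l,j}-q_l$. Then
$$e_{j+1}=(1-\lambda_j)e_j+\lambda_j(\mathbf T_{l,j}q_{l,j}-\mathbf T_{l,j}q_l)+\lambda_jU_j,$$
where $U_j$ is $\mathbf T_{l,j}q_l-\mathbf T_{l,j}\hat q_{l-1}$ minus its mean. The $U_j$ are independent and vanish at nonrandom states. Their entries are bounded by $2b$ and have variance at most $\sigma^2b^2$.

Let $P_1=0$ and $P_{j+1}=(1-\lambda_j)P_j+\lambda_jU_j$. Since $\lambda_{j-1}(1-\lambda_j)\le\lambda_j$, the weights of the $U_i$ in $P_{j+1}$ are at most $\lambda_j$. They also sum to at most one. By Bernstein's inequality, with the stated probability,
$$\|P_j\|_\infty\le a_j:=Cb\Lambda(\sigma\sqrt{\lambda_j}+\lambda_j)\qquad\text{for all }j\le k+1.$$

Let $\psi'(s,a)=\gamma\max\{\psi(s'):p_{s,a}(s')>0\}$. Define $B_1=b$ and
$$B_{j+1}=(1-\lambda_j/H)B_j+\Psi(a_j-a_{j+1}).$$
We claim that $|e_j-P_j|\le B_j+a_j\psi'$ entrywise. This holds at $j=1$. If it holds at $j$, then $|e_j(s,a)|\le B_j+a_j\psi(s)$, and hence
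$$|e_{j+1}-P_{j+1}|\le(1-\lambda_j)(B_j+a_j\psi')+\lambda_j(\gamma B_j+a_j\psi')\le B_{j+1}+a_{j+1}\psi'.$$

Finally, $(H+j)(a_j-a_{j+1})\le a_j$. The recursion for $B_j$ thus gives
$$(H+k)B_{k+1}\le Hb+\Psi\sum_{j\le k}a_j.$$
The lemma follows from $\sum_{j\le k}\sqrt{\lambda_j}\le2\sqrt{H(H+k)}$ and $\sum_{j\le k}\lambda_j\le H\Lambda$. ∎

### C.2 Proof of Theorem 2

We use the MDP of Section 4.4, and let the recentering noise fire the trigger once. Since $n,m\le H^4$, we have $g\ge H^{-2}$.

Let $l_0$ be the least integer $l\ge200$ with $m_l\ge N^{21}(H^2+n)$. Then $m_{l_0}\le N^{22}(H^2+n+m)$, so
$$g\sqrt{m_{l_0}}\le H/N,\qquad l_0<\log_2(H/g).$$
Let the trigger's two constants differ by $g\sqrt{m_{l_0}}$.

The targets $q_l$, with $q_0=\hat q_0$, form a perturbed orbit with
$$w_l=\mathcal B\hat q_{l-1}-\mathcal Bq_{l-1}+(\widetilde{\mathbf T}_l-\mathcal T)\hat q_{l-1}.$$
Put $F_l=\|\hat q_l-q_l\|_\infty$ and $X_l=E_l+F_l$.

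*Step 1: sampling errors.* A path meets at most $N'+2N+1$ random states between passages through a Delay gate. By (4.1), $\Psi\le CN'/\tau\le N^2n^{1/\alpha}$. Each law has at most three outcomes, all of mass at least $1/N$. Thus $E\Delta^2\le3N/n$, and (A.4) gives $\sigma^2\le CNn^{-1/\alpha}$.

Apply Lemma 6 with $\varepsilon=H^{-2}$ and $k\ge H^{5/4}n^{1/\alpha}$. With probability at least $1-1/H$,
$$F_l\le H^{-1/10}(X_{l-1}+E_l)\qquad\text{for all }l\le H.\tag{C.1}$$
By Hoeffding's inequality, with probability at least $1-1/H$ every recentering sample in these epochs has $\Delta\le N^2/\sqrt{m_l}$. Lemma 4 then gives
$$\omega_l\le N\eta F_{l-1}+CN^2(D+g+X_{l-1})/\sqrt{m_l}.\tag{C.2}$$
We have $\eta^{-1}\le H$, and in case (D) also $\eta^{-4}\le Nn$. The choice of $l_0$ therefore ensures that
$$CN^2(D+g)/\sqrt{m_l}\le\eta g/(2N^3)\qquad\text{for }l\ge l_0-100.\tag{C.3}$$

*Step 2: the trigger.* For either action at the trigger, let $\hat x_l$ be the frequency of the larger constant in the recentering sample. Put $Z_l=\sqrt{m_{l_0}}(\hat x_l-1/2)$. These variables are independent and centered, with variances comparable to $4^{l_0-l}$.

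Consider the event that, for both actions,
$$Z_{l_0}\in[22,40],\qquad|Z_l|\le1/4\quad\text{for all other }l\ge l_0-100.$$
This event has probability at least an absolute constant $c_1>0$. To see this, use the Berry-Esseen theorem for $l\le l_0+3$, and Chebyshev's inequality with a union bound for later epochs.

At a constant state, each epoch multiplies the error by $H/(H+k)\le H^{-1/4}$. Hence $W_l\le CH$ always. For $l\ge l_0-100$, we have more precisely
$$\Big|q_l(\mathsf w,a)+5g-\gamma g\sqrt{m_{l_0}}\big(\varphi(\hat x_l)-\varphi(1/2)\big)\Big|\le g/10.$$
On our event, Lemma 1 shows that both action values lie in $[5g,76g]$ at epoch $l_0$. At every other epoch $l\ge l_0-100$, they lie in $[-6g,-4g]$.

*Step 3: the hypotheses of Proposition 4.1.* Part 1 of that proposition and (C.2) give
$$E_l\le7g+2W_l+H^{-1/20}X_{l-1}+CN^5(D+g)/\sqrt{m_l}.$$
Together with (C.1), $X_0\le H$ and $m_l\ge H$, this implies $X_l\le CH$ for all $l\le H$. For $l\ge l_0-100$, Step 2 and (C.3) improve the recursion to
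$$X_l\le170g+3H^{-1/20}X_{l-1}.$$
Since $g\ge H^{-2}$, we get $X_l\le300g$ for $l\ge l_0-4$. Then (C.1) gives $F_l\le600H^{-1/10}g$ for $l\ge l_0-3$. By (C.2) and (C.3), $\omega_l\le\eta g/N^3$ for $l\ge l_0-2$.

Proposition 4.1(2) now applies. With probability at least $c_1-2/H\ge c_1/2$,
$$\|\hat q_l-q^*\|_\infty\ge1.4g-F_l\ge g\qquad\text{for all }l_0<l\le H.$$

The algorithm acts independently on disconnected copies of an MDP. A constant number of copies raises the probability to $0.99$. Each copy has $O(T+N'^2)=O(H)$ states. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 1

Put $Z=1-x+xe^{-u}$. By (2.1), $\varphi(x)=\sup_{u>0}(-\log Z-\delta)/u$. This is a supremum of convex functions of $x$, so it is convex. Since $\varphi(x)\le x$, we obtain $\kappa\le\bar\kappa\le x_*$.

The tilted mass is $y_u=xe^{-u}/Z$, and its divergence from $x$ is
$$J(x,u)=-uy_u-\log Z=\int_0^ut\,y_t(1-y_t)\,dt.$$
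Suppose $\delta\le x(1-x)/6$. This holds on $[0.4,0.6]$ and on $[x_*/2,2x_*]$. We have $J(x,1)\ge x(1-x)/(2e)$ and $J(x,u)\le xu^2/2$. The optimal tilt therefore satisfies $\sqrt{2\delta/x}\le u\le1$. In particular, $\varphi(x)\ge x/e$.

The envelope theorem and implicit differentiation of $J=\delta$ give
$$\varphi'=\frac{1-e^{-u}}{uZ},\qquad\varphi''=\frac{(1-e^{-u})^2}{uZ^2}+\frac{(\partial_xJ)^2}{u^3y_u(1-y_u)}.$$
The first formula gives the stated range of $\varphi'$. For $x\le1/4$,
$$Z^2\partial_xJ=1-e^{-u}-ue^{-u}-x(1-e^{-u})^2\ge\tfrac14(1-e^{-u})^2.$$
Hence $\varphi''\ge cu/x\ge c\sqrt\delta\,x_*^{-3/2}$ on $[x_*/2,2x_*]$. Using convexity outside this interval,
$$\bar\kappa-\kappa\ge c\sqrt\delta\,x_*^{-3/2}\,E\min\{(\hat x-x_*)^2,x_*^2\}.$$

If $nx_*\le1$, then $P(\hat x=0)\ge c$, so the expectation is at least $cx_*^2$. If $nx_*>1$, then $E(\hat x-x_*)^4\le C(x_*/n)^2$. The Paley-Zygmund inequality then bounds the expectation below by $cx_*/n$. ∎

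### D.2 Proof of Lemma 2

Describe a law on the three outcomes by its spike mass $x$ and its conditional probability $w$ of "up" given no spike. Call the law *typical* if $x\le1/4$ and $w\in[1/4,3/4]$. Put $x_c=1-e^{-\delta}$.

For a typical law, let $y=\varphi(x)$. The budget left after minimizing the spike mass is
$$b=\delta-{\rm kl}(y,x)=\Big(\log\frac{1-x}{1-x_c}\Big)_+\asymp(x_c-x)_+.$$
Note that $by=0$. Let $w_*\le w$ solve ${\rm kl}(w_*,w)=b$, so that $w-w_*\asymp\sqrt b$. We claim that
$$\rho=z+dy+t(1-y)w_*+O\Big(\frac{t^2}d\log\frac{ed}t\Big).\tag{D.1}$$

The law $(y,w_*)$ is feasible, which gives the upper bound. Any feasible law has the form $(y+a,w')$ with $a\ge0$. Since $x\le1/2$ and binary entropy is subadditive,
$${\rm kl}(y+a,x)\ge{\rm kl}(y,x)-a\log(e/a).$$
The chain rule for the KL divergence then gives
$$(1-y-a)\,{\rm kl}(w',w)\le b+a\log(e/a).$$
If $w'\le w_*$, strong convexity gives ${\rm kl}(w',w)\ge b+2(w_*-w')^2$. Using $by=0$ and $b\le1$, we conclude that
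$$(1-y-a)(w_*-w')_+\le\sqrt{a\log(e/a)}.$$

The objective of this law minus that of $(y,w_*)$ is thus at least $da/2-t\sqrt{a\log(e/a)}$. Treating $a\le(t/d)^2$ and $a>(t/d)^2$ separately bounds this below by $-C(t^2/d)\log(ed/t)$. This proves (D.1).

The nominal law has $y=b=0$ and $w_*=1/2$, which gives the formula for $\rho_\mu$.

The empirical law $(\hat x,\hat w)$ is atypical with probability at most $Ce^{-cn}\le H^{-2}$. Even then, $|\rho-z-d\varphi(\hat x)|\le t$. Averaging (D.1) gives the formula for $\bar\rho_\mu$, with
$$\xi=E\varphi(\hat x),\qquad\bar\kappa=E\big[(1-\varphi(\hat x))\hat w_*;\ \text{typical}\big].$$
By convexity, $\varphi(x)\le(x-x_c)_+/(1-x_c)$, so $\xi\le C\sqrt{\delta/n}$. The outcomes "stay" and "up" are symmetric, so
$$\tfrac12-\bar\kappa=E[\hat w-\hat w_*;\ \text{typical}]+O(\xi+H^{-2}).$$

Up to $O(H^{-2})$, the first term is comparable to $E\sqrt{(x_c-\hat x)_+}$. This expectation is of order $(\delta/n)^{1/4}$. The upper bound follows from Jensen's inequality. The lower bound follows from the Berry-Esseen theorem, since $n\delta$ is large. The error terms are of smaller order, which proves the lemma. ∎
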